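\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\raw}{\mathrm{raw}}

\title{The Exact Generalization Error of Trained Linear Graph Neural Networks:\\ Universality, Arbitrary Depth and the Optimal Architecture}
\author{Claude}
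\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) often classify nodes better than multilayer perceptrons (MLPs), but rigorous comparisons of trained models mostly give sufficient conditions for success. Exact learning curves on the contextual stochastic block model have come from the replica method. They rest on a conjecture of Shi, Pan, Hu and Dokmani\'c that the adjacency matrix may be replaced by a Gaussian matrix. We give a rigorous theory. For linear GNNs of any depth, trained with weight decay and a smooth strictly convex loss, we determine the limiting law of the outputs on training and test nodes. It is described by three scalar equations, and it holds however slowly the average degree diverges. This proves the conjecture for every polynomial filter and every positive weight decay. We then minimize the test error over all such architectures and losses. The optimum solves one explicit equation, and it is approached by propagating labels through a Bethe Hessian that includes the features. This gives the exact advantage of the best linear GNN over every MLP, and the exact gap to the Bayes-optimal value that remains at every depth.
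\end{abstract}

\section{Introduction}

A graph convolutional network (GCN) \cite{kipf} mixes the features of neighboring nodes before it classifies them. An MLP treats each node alone. A basic task for theory is to measure what the mixing gains once the weights have to be learned. Baranwal et al.\ \cite{bfj21} showed that one convolution enlarges the regime of linear separability. Huang et al.\ \cite{huang} followed gradient descent on a two-layer GCN and proved that it generalizes under a weaker signal-to-noise condition than the corresponding MLP. Their condition is sufficient, holds up to logarithmic factors, and requires degrees of order at least $\sqrt{n\log n}$ and dimension at least of order $n^4$, where $n$ is the number of nodes.

Exact answers have come from statistical physics. They concern GCNs with linear activations on the contextual stochastic block model (CSBM) \cite{dsmm}, with dimension proportional to $n$. Shi et al.\ \cite{shi} computed learning curves that exhibit double descent. Duranthon and Zdeborov\'a treated general convex losses \cite{dz24} and many layers \cite{dz25}, and found that a well-tuned deep GCN comes close to the Bayes-optimal error. These calculations replace the graph by a spiked Gaussian matrix, a step recorded as Conjecture~1 in \cite{shi}, and then apply the non-rigorous replica method. They also evaluate one family of architectures at a time. We therefore ask:

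\begin{center}
\textit{What exactly is the test error of a trained linear GNN on the CSBM,\\ and how small can it be made by choosing the architecture and the loss?}
\end{center}

We answer both parts for every diverging average degree.

\begin{itemize}[leftmargin=*]
\item \textbf{Exact error at every depth.} The outputs of the trained network have a limiting law given by three scalar equations (Theorem~\ref{thm:main}). The architecture enters only through two spectral measures. We compute their transforms explicitly for undirected GCNs with any filter (Proposition~\ref{prop:explicit}).
\item \textbf{The universality conjecture.} The limit is the same for the block model and its Gaussian counterpart. This proves Conjecture~1 of \cite{shi} for every positive weight decay (Corollary~\ref{cor:square}). The proof covers the uncentered adjacency matrix and arbitrarily slow growth of the degree. In both situations the filter has unbounded norm.
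\item \textbf{The optimal linear GNN.} We find the infimum of the test error over all linear architectures and all admissible losses, and a family of networks that approaches it (Theorem~\ref{thm:opt}).
\end{itemize}

\section{Related Work}

\paragraph{GNNs on the CSBM.} The detection threshold of the model is due to \cite{dsmm,lusen}. Optimal inference is studied in \cite{manandy,dz23}. Optimal message passing and the value of depth on sparse graphs are studied in \cite{bfj23,baranwal26}. These works do not describe the minimizer of a training loss in high dimension. The closest works that do are \cite{shi,dz24,dz25}; see \cite{survey} for a recent survey. Shi et al.\ note that one layer with the square loss can be treated by random matrix theory if their conjecture is granted. To our knowledge, the conjecture was open, and no rigorous formula covered general depths and losses. The number of order parameters in \cite{dz25} grows with the depth, while ours is always three.

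\paragraph{Message Passing and Universality.} We borrow several ideas. The iteration in Appendix~\ref{app:approx} is a form of orthogonal, or vector, approximate message passing \cite{maping,vamp,dlm}. Starting such an iteration at its fixed point and showing that successive iterates merge is a method of \cite{bolthausen,dm}; see \cite{gak} for convex problems with rotationally invariant designs. The tree expansion in Lemma~\ref{lem:moment} follows \cite{blm,wzf}. Iterative algorithms were used to transfer universality to convex estimators in \cite{blm,dsl}. That route needs control of operator norms, and we remove this need in Appendix~\ref{app:graph}. Our optimality bound uses Voiculescu's operator model \cite{voiculescu} and is in the spirit of the orthogonalization argument of \cite{mw}. The optimal network combines harmonic label propagation \cite{zgl}, the Bethe Hessian \cite{skz} and regularization by a centered feature kernel \cite{mc}.

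\section{Problem Setup}

\subsection{Notations}

For vectors in $\R^n$ or $\R^d$ we write $\ip{v}{v'}=v^\top v'/n$ and $\|v\|_n^2=\ip vv$. The entrywise product is $v\circ v'$, and $\|M\|$ is the operator norm. The scalar $g$ is standard Gaussian, and $\Q(x)=\mathbb P(g>x)$. We set $\prox_{\chi\ell}(z)=\arg\min_x\{\chi\ell(x)+(x-z)^2/2\}$. Limits of random quantities are in probability, and w.h.p.\ means with probability tending to one. The constants $c,C>0$ do not depend on $n$ and may change from line to line.

\subsection{Data Model}

Let $n/d\to\alpha\in(0,\infty)$, and fix $\lambda\in\R$, $\mu\ge0$ and $\rho\in(0,1)$. The labels $y\in\{\pm1\}^n$ and the indicator $t\in\{0,1\}^n$ of the training set are deterministic. We assume that the empirical law of $(y_i,t_i)$ converges to $\mathrm{Unif}\{\pm1\}\otimes\mathrm{Ber}(\rho)$, as it does almost surely for independent draws. Nodes with $t_i=0$ are test nodes.

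\paragraph{Features.} Let $u\sim\mathcal N(0,I_d)$. Let $Z\in\R^{n\times d}$ have independent entries from a fixed sub-Gaussian law with mean zero and variance one. Set
\[
X=\sqrt{\mu/n}\;yu^\top+Z,\qquad \Sigma=XX^\top/n .
\]

\paragraph{Graph.} The entries $A_{ij}\sim\mathrm{Ber}\big((D+\lambda\sqrt D\,y_iy_j)/n\big)$ are independent for $i\le j$ in the undirected model, and for all $(i,j)$ in the directed model. The objects $A,u,Z$ are independent. The raw and centered convolution operators are
\[
S^{\raw}=\frac{A}{\sqrt D},\qquad S=\frac{A-(D/n)\one\one^\top}{\sqrt D}=W+\frac\lambda n\,yy^\top,\qquad\text{where } W=\frac{A-\E A}{\sqrt D}.
\]

\paragraph{Gaussian model.} In the Gaussian counterpart, $Z$ is Gaussian and $S=W+\lambda yy^\top/n$. In the undirected case $W$ is a GOE matrix with off-diagonal variance $1/n$. In the directed case it has independent $\mathcal N(0,1/n)$ entries.

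\subsection{Graph Neural Network Model}

A \emph{linear GNN} has outputs $h=\Phi w\in\R^n$, where
\begin{equation}\label{eq:net}
\Phi=\big[\,P_1X/\sqrt n,\ \dots,\ P_bX/\sqrt n,\ P'_1,\ \dots,\ P'_{b'}\,\big]
\end{equation}
and the $P_i,P'_i$ are fixed noncommutative polynomials in $S,S^\top,\Sigma$. The blocks $P_i'$ act on trainable node embeddings, which allows label propagation. Factors of $\Sigma$ are linear attention layers. The \emph{GCN with filter $p$} is the special case $\Phi=p(S)X/\sqrt n$, where $p$ is a nonzero polynomial. It covers any number of convolutions with residual connections \cite{sgc,shi,dz24,dz25}. For GCNs we also allow $S^{\raw}$ in place of $S$.

The weights minimize
\begin{equation}\label{eq:erm}
\sum_{i=1}^n t_i\,\ell(y_ih_i)+\tfrac12\,w^\top w .
\end{equation}
A general weight decay $r>0$ amounts to dividing $\Phi$ by $\sqrt r$. Under Assumption~\ref{ass} below, the objective is smooth and strongly convex, so gradient descent with a small step converges to its minimizer. The minimizer is characterized by $w=\Phi^\top\cF(h)$, so that
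\begin{equation}\label{eq:kkt}
h=K\cF(h),\qquad K=\Phi\Phi^\top,\qquad \cF(h)_i=-t_iy_i\ell'(y_ih_i).
\end{equation}
The test error is the fraction of test nodes with $y_ih_i\le0$. The training and test risks are the averages of $(y_i-h_i)^2$ over the two sets of nodes.

\subsection{Two Spectral Measures}

In the Gaussian model, define probability measures $\nu_0,\nu_1$ by
\[
\int k^j\,d\nu_0(k)=\lim\tfrac1n\operatorname{tr}K^j,\qquad \int k^j\,d\nu_1(k)=\lim\ip{y}{K^jy}.
\]
The limits exist by Lemma~\ref{lem:moment}. Both measures have compact support in $[0,\infty)$, because $\|K\|\le C$ w.h.p.\ in this model. The measure $\nu_0$ describes how the network treats noise, and $\nu_1$ describes how it treats the signal. For $\theta>0$ and $i\in\{0,1\}$ put
\begin{equation}\label{eq:defs}
R(k)=\frac1{1+\theta k},\quad \eta_i=\int R\,d\nu_i,\quad \zeta_i=\frac{1}{\eta_i^2}\int R^2d\nu_i,\quad a=\theta\eta_0,\quad \chi=\frac{1-\eta_0}{a}.
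\end{equation}
To a GCN that uses $S^{\raw}$ we assign the measures of the same filter applied to $S$.

\section{Theoretical Results}

\begin{assumption}\label{ass}
(1) $D\to\infty$ and $D/n\to0$. (2) The loss $\ell:\R\to[0,\infty)$ is $C^2$, with $0<\ell''\le L$ and $\ell'(0)<0$. (3) $\nu_0$ is not a point mass.
\end{assumption}

Condition (1) imposes no rate. Condition (2) covers the logistic and square losses. Condition (3) excludes degenerate kernels such as multiples of the identity. Every GCN satisfies it, since a second-moment calculation gives $\Var(\nu_0)\ge\alpha(\int k\,d\nu_0)^2>0$.

Given $(\theta,m,\sigma)$, let $\tau\sim\mathrm{Ber}(\rho)$ be independent of $g$, and define
\[
\Omega=m+\sigma g,\qquad F=F(\tau,\Omega)=-\tau\,\ell'\big(\prox_{\chi\ell}(\Omega)\big),\qquad F'=\partial F/\partial\Omega .
\]

\begin{theorem}[Exact asymptotics]\label{thm:main}
Under Assumption~\ref{ass}, the system
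\begin{equation}\label{eq:sys}
a=-\E F',\qquad am=\Big(\frac{\eta_0}{\eta_1}-1\Big)\E F,\qquad \zeta_0a^2\sigma^2=(\zeta_0-1)\Var F+(\zeta_1-1)(\E F)^2
\end{equation}
has a unique solution with $\theta,\sigma>0$ and $m\in\R$. Let $h$ be the output of a trained linear GNN, or of a trained GCN that uses $S^{\raw}$. In the directed and undirected block models, and in their Gaussian counterparts,
\[
\frac1n\sum_{i=1}^n\delta_{(t_i,\;y_ih_i)}\longrightarrow\mathrm{Law}(\tau,\ \Omega+\chi F)
\]
in the $2$-Wasserstein distance. Thus test margins are asymptotically $\mathcal N(m,\sigma^2)$, training margins have the law of $\prox_{\chi\ell}(\Omega)$, and the test error tends to $\Q(m/\sigma)$. The test error and both risks also converge in expectation.
\end{theorem}

Conjecture~1 of \cite{shi} concerns GCNs with a polynomial filter and the square loss. It states that the limiting training risk, test risk and accuracy do not change when $S^{\raw}$ is replaced by the spiked Gaussian matrix.

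\begin{corollary}[Universality]\label{cor:square}
The conjecture holds for every filter and every positive weight decay. More precisely, for $\ell(z)=(1-z)^2/2$, let $\theta\in(0,1)$ be the unique root of $(1-\theta)\eta_0=1-\rho$. Then in all the models of Theorem~\ref{thm:main} the limiting risks are
\begin{equation}\label{eq:square}
\cR_{\rm test}=\frac{\rho\int R^2d\nu_1}{\eta_0^2-(1-\rho)\int R^2d\nu_0},\qquad \cR_{\rm train}=\frac{a^2}{\rho^2}\,\cR_{\rm test},
\end{equation}
and $m=1-\eta_1/\eta_0$, $\sigma^2=\cR_{\rm test}-(1-m)^2$.
\end{corollary}

\begin{proof}
Here $F=\tau(1-\Omega)/(1+\chi)$. The first equation of \eqref{eq:sys} is $a(1+\chi)=\rho$, which is the equation for $\theta$. Then $\E F=a(1-m)$ and $\E F^2=a^2\cR_{\rm test}/\rho$, where $\cR_{\rm test}=(1-m)^2+\sigma^2$. The other two equations become $1-m=\eta_1/\eta_0$ and $\zeta_0\cR_{\rm test}=(\zeta_0-1)\cR_{\rm test}/\rho+\zeta_1(1-m)^2$. Finally, $1-\prox_{\chi\ell}(\Omega)=(1-\Omega)/(1+\chi)$.
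\end{proof}

Since $\int R^2d\nu_i=\frac{d}{d\theta}(\theta\eta_i)$, the system needs only the functions $\eta_0(\theta)$ and $\eta_1(\theta)$. For GCNs they reduce to one-dimensional integrals. Let $\pi_0$ be the semicircle law on $[-2,2]$, and for $\lambda\neq0$ let
\[
\pi_\lambda(dx)=\frac{\pi_0(dx)}{1-\lambda x+\lambda^2}+(1-\lambda^{-2})_+\,\delta_{\lambda+1/\lambda}(dx).
\]

\begin{proposition}\label{prop:explicit}
For the undirected GCN with filter $p$, let $V>0$ be the unique solution of $V=\theta\big(\frac1\alpha-1+\int\frac{d\pi_0}{1+Vp^2}\big)$. Then
\[
\eta_0=\int\frac{d\pi_0}{1+Vp^2},\qquad \eta_1=I_0-\frac{\mu VI_1^2}{1+\mu VI_2},\qquad\text{where } I_j=\int\frac{p^j\,d\pi_\lambda}{1+Vp^2}.
\]
If $p(x)$ is a multiple of $x$, the directed model has the same $\eta_0,\eta_1$, and hence the same limits.
\end{proposition}

We now optimize over networks. Assume $(\lambda,\mu)\ne(0,0)$, and let $\gamma_*$ be the positive solution of
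\begin{equation}\label{eq:gamma}
\gamma=\Gamma\Big(\rho+(1-\rho)\frac{\gamma}{1+\gamma}\Big),\qquad\text{where }\ \Gamma(x)=\lambda^2x+\frac{\mu^2x}{\alpha(1+\mu x)} .
\end{equation}
It exists and is unique, because the right side is concave in $\gamma$, bounded, and positive at $\gamma=0$.

\begin{theorem}[The optimal linear GNN]\label{thm:opt}
In the undirected model, the infimum of the limiting test error over all networks and losses covered by Theorem~\ref{thm:main} equals $\Q(\sqrt{\gamma_*})$. It is approached as $\varepsilon\to0$ by the square loss and $\Phi=q_\varepsilon(\Lambda)$, where
\[
\Lambda=\Big(1+\lambda^2+\frac\mu\alpha\Big)I-\lambda S-\frac{\mu}{1+\mu}\,\Sigma
\]
and $q_\varepsilon$ is a sufficiently accurate polynomial approximation of $x\mapsto(\varepsilon(x+\varepsilon))^{-1/2}$ on a fixed interval $[0,C]$. In the directed model the same holds with $\lambda$ replaced by $\sqrt2\lambda$ in $\Gamma$ and $\Lambda$, and $S$ replaced by $(S+S^\top)/\sqrt2$ in $\Lambda$.
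\end{theorem}

Formally, the limiting network minimizes $h^\top\Lambda h$ subject to $h_i=y_i$ on the training nodes. The operator $\Lambda$ does not depend on $\rho$.

Theorem~\ref{thm:opt} makes the comparison with MLPs exact. Suppose that $Z$ is Gaussian. An MLP sees only the labeled feature vectors and the features of the node to be classified. Given the former, the posterior of $u$ is an isotropic Gaussian with mean proportional to $X^\top(t\circ y)$. So the best such rule takes the sign of the inner product with this vector (see \cite{mignacco}), which gives the first line below. For the undirected model, each error is $\Q(\sqrt\gamma)$, with
\[
\begin{array}{ll}
\text{best rule of MLP type:}&\gamma_{\rm MLP}=\Gamma(\rho)-\lambda^2\rho,\\[2pt]
\text{best linear GNN:}&\gamma_*=\Gamma\big(\rho+(1-\rho)\,\gamma_*/(1+\gamma_*)\big),\\[2pt]
\text{Bayes-optimal value given in \cite{dz23,dz24}:}&\gamma_{\rm B}=\Gamma\big(\rho+(1-\rho)\,\E\tanh(\gamma_{\rm B}+\sqrt{\gamma_{\rm B}}\,g)\big).
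\end{array}
\]
We have $\E\tanh(\gamma+\sqrt\gamma g)>\gamma/(1+\gamma)$ for $\gamma>0$, because the posterior mean of a sign in Gaussian noise is strictly better than the best linear estimate. Hence $\gamma_{\rm MLP}<\gamma_*<\gamma_{\rm B}$. No choice of depth, residual connections, weight decay or admissible loss closes the gap observed in \cite{dz25}.

\section{Proof Roadmap}\label{sec:roadmap}

We build an approximate solution of \eqref{eq:kkt} out of polynomials in the data, and then show that the true solution is close to it. The lemmas of this section are proved in Appendices~\ref{app:prelim}--\ref{app:graph}. Proposition~\ref{prop:explicit} and Theorem~\ref{thm:opt} are proved in Appendix~\ref{app:opt}.

\subsection{Stability and polynomial universality}

\begin{lemma}\label{lem:stab}
If $K\succeq0$ and $h=K\cF(h)$, then every $\hat h\in\R^n$ satisfies
\[
\|h-\hat h\|_n\le(1+L\|K\|)\,\|K\cF(\hat h)-\hat h\|_n .
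\]
\end{lemma}

Let $g^0\sim\mathcal N(0,I_n)$ be independent of the data. A \emph{word} is a finite product of $S,S^\top,\Sigma$. A \emph{program} is a vector obtained from $\one,y,t,g^0$ by a fixed finite sequence of linear combinations, entrywise products and multiplications by words.

\begin{lemma}\label{lem:moment}
For every program $v$, the average $\ip\one v$ converges to a constant. The constant is the same in the block model and in its Gaussian counterpart.
\end{lemma}

\subsection{An approximate solution}

In the Gaussian model, the law of $K$ is invariant under all rotations that fix $y$, whatever the depth. This is why only $\nu_0$ and $\nu_1$ matter.

\begin{lemma}\label{lem:exist}
The system \eqref{eq:sys} has a solution with $\theta,\sigma>0$.
\end{lemma}

\begin{lemma}\label{lem:approx}
Fix any such solution and a large constant $C_0$, and let $K$ be built from the centered operator $S$. For every $\delta\in(0,1)$ there are a program $e$ and a vector $\hat h$ with the following properties, where $C$ does not depend on $\delta$.
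\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The empirical law of $(t_i,y_i\hat h_i)$ converges in $2$-Wasserstein distance to that of $(\tau,\Omega+\chi F)$.
\item $\ip{\one}{Me}\to0$ for every word $M$. W.h.p., $\cF(\hat h)$ is within $C\delta$ in $\|\cdot\|_n$ of a fixed linear combination of the vectors $Me$.
\item Suppose that $\tilde K\succeq0$, that $\|\tilde K\|\le C_0$ w.h.p., and that $\|(\tilde K^j-K^j)e\|_n\to0$ for all $j$. Then $\|\tilde K\cF(\hat h)-\hat h\|_n\le C\delta$ w.h.p.
\end{enumerate}
\end{lemma}

\subsection{The role of high degrees and of the top eigenvector}

Lemma~\ref{lem:stab} is not enough on the actual graph, for two reasons. If $D$ grows slowly, nodes of large degree make $\|S\|$ diverge. In addition, $S^{\raw}$ has an eigenvalue of order $\sqrt D$.

Let $\deg(i)$ be the number of edges that contain $i$, in either direction. For $j\ge1$ put $D_j=\lceil2^{j+5}D\rceil$ and $H_j=\{i:\deg(i)>D_j\}$. Let $\Pi_j$ be the coordinate projection onto the complement of $H_j$. The \emph{level-$j$ problem} replaces $S,S^{\raw},X$ by $S_j=\Pi_jS\Pi_j$, $S^{\raw}_j=\Pi_jS^{\raw}\Pi_j$ and $X_j=\Pi_jX$. We write $\Sigma_j=\Pi_j\Sigma\Pi_j$, and denote the kernel and trained output of this problem by $K_j$ and $h^{(j)}$. Appendix~\ref{app:event} defines an event $\cG$ of probability at least $1-n^{-q}$, where $q$ is any fixed number.

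\begin{lemma}\label{lem:trim}
On $\cG$ we have $\|h^{(1)}\|_n\le C$. Moreover, $\|h^{(1)}-\hat h\|_n\le C\sqrt\delta$ w.h.p.
\end{lemma}

The top eigenvector of $S^{\raw}$ acts as an unpenalized intercept, and the proof shows that training sets it to zero.

\begin{lemma}\label{lem:hubs}
$\E\big[1_\cG\,\|h-h^{(1)}\|_n^2\big]\le e^{-cD}$ for large $n$.
\end{lemma}

Here we restore the deleted nodes one level at a time. A switching argument shows that their edges land on typical coordinates of the previous solution, so only $\ell_2$ bounds on that solution are needed.

\subsection{Proof of Theorem~\ref{thm:main}}

Take any solution of \eqref{eq:sys} with $\theta,\sigma>0$. In the Gaussian model, Lemma~\ref{lem:approx} with $\tilde K=K$ and Lemma~\ref{lem:stab} give $\|h-\hat h\|_n\le C\delta$ w.h.p. In the block model, Lemmas~\ref{lem:trim} and~\ref{lem:hubs} give $\|h-\hat h\|_n\le C\sqrt\delta$ w.h.p. Since $\delta$ is arbitrary, Lemma~\ref{lem:approx}(i) gives the limiting law.

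For the expectations, we check that $\|h\|_n^2$ is uniformly integrable. We always have $\|h\|_n\le C\|K\|$, by \eqref{eq:apriori} below. In the Gaussian model $\E\|K\|^4\le C$. In the block model $\E\|K\|^4\le n^C$, so $\cG^c$ contributes $o(1)$ when $q$ is large. On $\cG$ we use Lemmas~\ref{lem:trim} and~\ref{lem:hubs}.

Finally, all solutions describe the same limit. The test margins determine $(m,\sigma)$. The training loss $\E\,\ell(\prox_{\chi\ell}(\Omega))$ is strictly decreasing in $\chi$, so it determines $\chi$. Then $a=-\E F'$ and $\theta=a/(1-a\chi)$ are determined. \qed

\section{Examples}

All examples concern the undirected model, and all further limits are taken after $n\to\infty$.

\paragraph{One layer with strong weight decay.} Take the square loss and the kernel $K/r$ with $r\to\infty$. Write $\bar k_i$ and $v_i$ for the mean and variance of the measures $\nu_i$ of $K$. Then $\theta\to\rho$, and \eqref{eq:sys} gives
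\[
\frac{m^2}{\sigma^2}\to\frac{\rho^2(\bar k_1-\bar k_0)^2}{\rho^2v_1+\rho(1-\rho)v_0}.
\]
For $p(x)=x$, the operators of Appendix~\ref{app:fock} give $\bar k_1-\bar k_0=\lambda^2(1+\mu)/\alpha$, $v_0=(1+\alpha)/\alpha^2$ and $v_1=v_0+\lambda^2(1+\mu)(1+\alpha+\mu)/\alpha^2$. The limit is therefore
\[
\frac{\rho^2\lambda^4(1+\mu)^2}{\rho(1+\alpha)+\rho^2\lambda^2(1+\mu)(1+\alpha+\mu)},
\]
in agreement with the replica prediction of \cite{dz24}.

\paragraph{The interpolation peak at every depth.} Take any GCN, the square loss and $\rho\alpha>1$. Letting $\theta\to\infty$ in Proposition~\ref{prop:explicit} gives $\nu_0(\{0\})=1-1/\alpha$, and $\nu_1(\{0\})>0$ by Cauchy--Schwarz. As the weight decay vanishes, the root $\theta$ of Corollary~\ref{cor:square} stays away from zero and $R$ tends to the indicator of $\{0\}$. So
\[
\cR_{\rm test}\to\frac{\nu_1(\{0\})}{\nu_0(\{0\})}\cdot\frac{\rho\alpha}{\rho\alpha-1}.
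\]
This diverges as the number of labels decreases to $d$. The graph and the filter change only the prefactor.

\paragraph{Few labels and strong graphs.} As $\rho\to0$, $\gamma_*$ stays bounded away from zero exactly when $\Gamma'(0)=\lambda^2+\mu^2/\alpha>1$. This is the detection threshold of \cite{dsmm,lusen}. As $|\lambda|\to\infty$, we have $\gamma_{\rm B}=\Gamma(1)+o(1)$ and $\gamma_*=\Gamma(1)-(1-\rho)+o(1)$. Hence $\Q(\sqrt{\gamma_*})/\Q(\sqrt{\gamma_{\rm B}})\to e^{(1-\rho)/2}$. On strong graphs, linearity costs exactly this factor in test error.

\section{Conclusion and Limitation}

We determined the limiting outputs of trained linear GNNs on the CSBM and proved that they agree with those of the Gaussian model. We also found the smallest test error that these networks can reach. It lies strictly between the best MLP error and the Bayes-optimal value.

\paragraph{Limitation} The activations are linear, the depth is fixed as $n\to\infty$, there are two balanced classes, and the degree diverges. We do not treat the hinge loss, or weight decay equal to zero at finite $n$. We have not matched \eqref{eq:sys} term by term with the larger multilayer replica system of \cite{dz25}. The formula for $\gamma_{\rm B}$ is quoted for comparison and is not used in any proof.

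\appendix

\section{Preliminary Lemmas}\label{app:prelim}

\subsection{Stability}

Comparing \eqref{eq:erm} with its value at $w=0$, and using $\ell'^2\le2L\ell$, we get for every design matrix
\begin{equation}\label{eq:apriori}
\frac1n\sum_it_i\ell(y_ih_i)\le\ell(0),\qquad \frac{w^\top w}{n}\le2\ell(0),\qquad \|\cF(h)\|_n^2\le2L\ell(0).
\end{equation}
Since $0<\ell''\le L$, any two vectors $h,\hat h$ satisfy
\begin{equation}\label{eq:coco}
\ip{\cF(h)-\cF(\hat h)}{h-\hat h}\le-L^{-1}\|\cF(h)-\cF(\hat h)\|_n^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Put $v=\cF(h)-\cF(\hat h)$ and $v'=K\cF(\hat h)-\hat h$, so that $h-\hat h=Kv+v'$. By \eqref{eq:coco} and $K\succeq0$, we have $\ip v{v'}\le-\|v\|_n^2/L$. Hence $\|v\|_n\le L\|v'\|_n$, and the claim follows.
\end{proof}

\subsection{Moments of programs}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Put $\hat Z=Z/\sqrt n$ and $z=\hat Zu$. Then $Sv=Wv+\lambda\ip yvy$ and
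\[
\Sigma v=\hat Z\hat Z^\top v+\sqrt\mu\,\big(\ip zvy+\ip yvz\big)+\mu\|u\|_n^2\ip yvy .
\]
So $\ip\one v$ is a polynomial in $\|u\|_n^2\to1/\alpha$ and finitely many \emph{tree sums}. A tree sum is indexed by a finite tree. It is $n^{-1}$ times a sum over all assignments of node or feature indices to the vertices. The summand has one entry of $W$ or $\hat Z$ for each edge, and one monomial in $(y_i,t_i,g^0_i)$ or in a coordinate of $u$ for each vertex.

In both models the entries of $W$ and $\hat Z$ are centered and independent up to symmetry. Their variances are $(1+o(1))/n$, except on the diagonal of $W$, where they are $O(1/n)$. Each higher absolute moment is $o(1/n)$. Indeed, in the block model $\E|W_{ij}|^k\le Cn^{-1}D^{1-k/2}$.

Group the assignments by which indices coincide. Consider a pattern with $n_v$ distinct indices and $n_e$ distinct independent entries. Its expectation vanishes unless every entry occurs at least twice, and is then $O(n^{n_v-1-n_e})$. Connectedness gives $n_v\le n_e+1$, with equality only if the distinct entries form a tree. An entry that occurs three or more times gives a further factor $o(1)$. So only trees with every entry used exactly twice survive. Each contributes the product of the limiting means of its vertex weights, times $1/\alpha$ for each feature index. This is the same in both models.

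For the variance, take two copies of the tree sum. Assignments with no common index are independent. The others form a connected pattern and contribute $O(n^{n_v-2-n_e})=O(1/n)$.
\end{proof}

In the Gaussian model $\ip{g^0}{K^jg^0}-\frac1n\operatorname{tr}K^j\to0$. So the lemma gives the existence of both $\nu_0$ and $\nu_1$.

\subsection{Graph properties}\label{app:event}

Every expected degree is at most $3D$ for large $n$. Chernoff's bound gives $\mathbb P(\deg(i)\ge x)\le e^{-2x}$ for $x\ge64D$. Therefore
\begin{equation}\label{eq:tail}
\E\sum_{i\in H_j}\deg(i)^2\le ne^{-D_j}.
\end{equation}
Let $\cG$ be the event that
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item $\|X\|^2\le Cn$ and $\|u\|_n\le C$;
\item all degrees are at most $n/8$, and fewer than $n/(4D)$ nodes have degree at least $D_1$;
\item $\|S_1\|\le C$.
\end{enumerate}
Condition (G1) and the first part of (G2) fail with probability at most $e^{-cn}$. If the second part of (G2) fails, some set of $k=\lceil n/(4D)\rceil$ nodes meets at least $32Dk$ edges. By a union bound this has probability at most $(4eD)^k(3e/32)^{32Dk}\le e^{-n/4}$.

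For (G3) we use \cite[Theorem 1.1]{llv}, which states the following. Take an undirected graph on $N$ vertices with independent edges of probabilities $p_{ij}$, and put $\bar D=N\max p_{ij}$. For $q\ge1$, with probability at least $1-N^{-q}$, every matrix $A'$ obtained by reducing the weights of edges at no more than $10N/\bar D$ vertices satisfies $\|A'-\E A\|\le Cq^{3/2}(\sqrt{\bar D}+\sqrt{D'})$. Here $D'$ is the maximal degree of $A'$.

Apply this to $A'=\Pi_1A\Pi_1$. Loops change the norm by at most a constant. In the directed case, use the bipartite graph on $2n$ vertices with biadjacency matrix $A$. Since $S_1=\Pi_1\big((A'-\E A)/\sqrt D+\lambda yy^\top/n\big)\Pi_1$, we get $\mathbb P(\cG)\ge1-n^{-q}$ for any fixed $q$ and a suitable $C$.

\subsection{Existence of a solution}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Put $\chi_i=\eta_i^{-1}\int kR\,d\nu_i$. Then $\theta\chi_i=1/\eta_i-1$, $\chi=\chi_0$ and $a=\theta/(1+\theta\chi)$. All these quantities extend continuously to $\theta=0$. The measures have compact support and $\nu_0$ is not a point mass. So for $\theta\in[0,L]$,
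\begin{equation}\label{eq:bounds}
c\theta\le a\le\theta,\quad c\theta^2\le\zeta_0-1\le C\theta^2,\quad 0\le\zeta_1-1\le C\theta^2,\quad \frac1{\eta_0}-\zeta_0\ge c\theta,\quad \frac1{\eta_1}-\zeta_1\ge0 .
\end{equation}
The last two bounds use $1/\eta_i-\zeta_i=\eta_i^{-2}\int R(1-R)\,d\nu_i$. We have $-F'=\tau\ell''/(1+\chi\ell'')$, with $\ell''$ evaluated at $\prox_{\chi\ell}(\Omega)$. Also, $F$ is $\tau$ times a function of $g$. Hence
\begin{equation}\label{eq:F}
0<-\E F'\le\frac{\rho L}{1+\chi L},\qquad (\E F)^2\le\frac{\rho}{1-\rho}\Var F,\qquad (\E[gF])^2\le\rho\Var F .
\end{equation}

The second equation of \eqref{eq:sys} reads $m-(\chi_1-\chi)\E F=0$. By \eqref{eq:F}, its left side has derivative at least $1-\rho$ in $m$. It therefore defines a continuous function $m(\theta,\sigma)$ on $[0,L]\times[0,\infty)$, which we substitute from now on. Let
\[
\Delta=(\zeta_0-1)\Var F+(\zeta_1-1)(\E F)^2-\zeta_0a^2\sigma^2 .
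\]

\emph{Small $\sigma$.} At $\sigma=0$ we have $\E F\ne0$. Otherwise $m=0$ and $\ell'(\prox_{\chi\ell}(0))=0$, which forces $\ell'(0)=0$. By compactness and \eqref{eq:F}, $\Var F\ge c$ for all $\theta\in[0,L]$ and all small $\sigma$. By \eqref{eq:bounds}, there is $\sigma_->0$ with $\Delta(\theta,\sigma_-)>0$ for all $\theta\in(0,L]$.

\emph{Large $\sigma$.} Suppose that $\theta\in(0,L]$, $a=-\E F'$ and $\Delta\ge0$. Convexity gives $-x\ell'(x)\le\ell(0)$, so $\E[F(\Omega+\chi F)]\le\ell(0)$. Gaussian integration by parts gives $\E[gF]=-a\sigma$. The inequality becomes
\[
\chi_1(\E F)^2+\chi\Var F-a\sigma^2\le\ell(0).
\]
Multiply by $\theta$ and subtract $\Delta$ to obtain
\[
\Big(\frac1{\eta_1}-\zeta_1\Big)(\E F)^2+\Big(\frac1{\eta_0}-\zeta_0\Big)\big(\Var F-a^2\sigma^2\big)\le\theta\ell(0).
\]
By \eqref{eq:bounds} and \eqref{eq:F}, $\Var F$ and $(\E F)^2$ are bounded by a constant. Then $\Delta\ge0$ and \eqref{eq:bounds} give $\sigma<\sigma_+$ for a constant $\sigma_+>\sigma_-$.

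\emph{Conclusion.} Compose the map $(\theta,\sigma)\mapsto(\theta-\E F'-a,\ \sigma+\Delta)$ with the projection onto $[0,L]\times[\sigma_-,\sigma_+]$. By Brouwer's theorem the composition has a fixed point. By \eqref{eq:F}, $-\E F'-a$ is positive at $\theta=0$ and negative at $\theta=L$. So the fixed point has $0<\theta<L$ and $a=-\E F'$. The two previous steps exclude $\sigma=\sigma_\pm$. Hence $\Delta=0$.
\end{proof}

\section{The Approximate Solution}\label{app:approx}

This section proves Lemma~\ref{lem:approx}.

\subsection{A contraction}

Define
\[
\psi(k)=\frac{1-R(k)/\eta_0}{a},\qquad \bar e=\E F+am=\frac{\eta_0}{\eta_1}\E F,\qquad \xi(\tau,g)=F+a\Omega-\bar e .
\]
Then $(\eta_0+ak)\psi(k)=k-\chi$, $\int\psi\,d\nu_0=0$ and $\int\psi^2d\nu_0=(\zeta_0-1)/a^2$. The system \eqref{eq:sys} gives $\E\xi^2=\Var F-a^2\sigma^2$ and
\begin{equation}\label{eq:se}
\E\xi=\E[g\xi]=0,\qquad m=\bar e\int\psi\,d\nu_1,\qquad \sigma^2=\bar e^2\Var_{\nu_1}(\psi)+\E\xi^2\int\psi^2d\nu_0 .
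\end{equation}
For standard Gaussians $g,g'$ with correlation $x\in[0,1]$, let
\[
B(x)=\E[\xi(\tau,g)\xi(\tau,g')],\qquad T(x)=\sigma^{-2}\Big(\bar e^2\Var_{\nu_1}(\psi)+B(x)\int\psi^2d\nu_0\Big).
\]
By the Hermite expansion, $B$ and $T$ are power series with nonnegative coefficients. They are strictly increasing, because $\xi(0,g)$ is affine in $g$ with slope $a\sigma>0$. Also $T(1)=1$. The variable $-F'$ lies in $[0,1/\chi]$ and has mean $a$, so $\Var F'\le a/\chi-a^2=a^2\eta_0/(1-\eta_0)$. Since $\zeta_0<1/\eta_0$,
\[
T'(1)=\frac{\zeta_0-1}{a^2}\Var F'<1 .
\]
By convexity, the iterates of $T$ started at $0$ tend to $1$.

\subsection{A polynomial iteration}

Take $C_0$ so large that $[0,C_0]$ supports $\nu_0$ and $\nu_1$. For small $\varepsilon>0$, let $\psi_\varepsilon$ be a polynomial within $\varepsilon$ of $\psi$ on $[0,C_0]$, with $\int\psi_\varepsilon d\nu_0=0$. Let $\xi_\varepsilon(\tau,\cdot)$ be a Hermite truncation of $\xi(\tau,\cdot)$, of degree at least one, with $\E(\xi_\varepsilon-\xi)^2\le\varepsilon^2$. Then $\E\xi_\varepsilon=\E[g\xi_\varepsilon]=0$. Define $m_\varepsilon,\sigma_\varepsilon,B_\varepsilon,T_\varepsilon$ by the formulas above, with $(\psi_\varepsilon,\xi_\varepsilon)$ in place of $(\psi,\xi)$ and the same $\bar e$. As $\varepsilon\to0$ they converge to $m,\sigma,B,T$, the last two uniformly. Starting from $g^0$, define the programs
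\[
\xi^l=y\circ\xi_\varepsilon(t,y\circ g^l),\qquad e^l=\bar ey+\xi^l,\qquad g^{l+1}=\big(\psi_\varepsilon(K)e^l-m_\varepsilon y\big)/\sigma_\varepsilon .
\]
Put $x_0=0$ and $x_{l+1}=T_\varepsilon(x_l)$. Then $0=x_0\le x_1\le\dots$, and every $x_l<1$.

\begin{lemma}\label{lem:se}
The joint empirical moments of $(y,t,g^0,\dots,g^l)$ converge to those of a law in which the last $l+1$ coordinates are centered Gaussian and independent of the first two. Their variances are $1$, and their covariances are $x_{\min(i,j)}$ for $i\ne j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moment} it suffices to treat the Gaussian model. There we may write $K=O^\top K'O$, where $K'$ is a copy of $K$ and $O$ is an independent Haar element of the orthogonal matrices that fix $y$. The iteration becomes
\[
b^l=O\xi^l,\qquad c^{l+1}=\big(\psi_\varepsilon(K')(\bar ey+b^l)-m_\varepsilon y\big)/\sigma_\varepsilon,\qquad g^{l+1}=O^\top c^{l+1}.
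\]
Condition on $K'$ and $g^0$, and reveal $b^0,g^1,b^1,g^2,\dots$ in this order. We show by induction that each of these vectors is a fixed linear combination of independent $\mathcal N(0,I_n)$ vectors, independent of $(K',g^0)$, plus an error. The error vanishes in $\|\cdot\|_n$ for the $b^l$, and in every empirical moment for the $g^l$.

Assume this for the vectors revealed so far. The law of large numbers and $\E\xi_\varepsilon=\E[g\xi_\varepsilon]=0$ give
\[
\ip{\xi^i}{y}\to0,\qquad \ip{\xi^i}{g^j}\to0,\qquad \ip{\xi^i}{\xi^j}\to B_\varepsilon\big(\lim\ip{g^i}{g^j}\big).
\]
For the middle limit, write $g^j$ as a multiple of $g^i$ plus an independent part. Concentration of Gaussian linear and quadratic forms, together with $\int\psi_\varepsilon d\nu_0=0$, gives
\[
\ip{c^{i+1}}{y}\to0,\qquad \ip{c^{i+1}}{b^j}\to0,\qquad \ip{c^{i+1}}{c^{j+1}}\to T_\varepsilon\big(\lim\ip{g^i}{g^j}\big).
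\]
Since $O$ preserves inner products and $\ip{g^0}{g^j}\to0$ for $j\ge1$, the covariances are as stated.

Given the past, $O$ is known on the span of $y$ and of the vectors $\xi^i$ and $g^j$ ($j\geq1$) already used. It is Haar distributed between the orthogonal complements of this span and of its image. The limiting Gram matrix of the spanning vectors is block diagonal, with blocks for $y$, the $\xi^i$ and the $g^j$. Each of the last two blocks is a positive diagonal matrix plus a matrix $(z_{\min(i,j)})$ with $z$ nonnegative and nondecreasing. So the Gram matrix is nonsingular.

It follows that the regression coefficients of the next vector $\xi^l$ on the spanning vectors converge, and that those of $y$ and the $g^j$ tend to zero. The image of the residual is uniform on a sphere of convergent radius in a subspace of bounded codimension. It can be written as a convergent multiple of a fresh Gaussian vector, plus vanishing multiples of the known images. This proves the claim for $b^l$. The same argument applies to $g^{l+1}=O^\top c^{l+1}$. Its error consists of vanishing multiples of $y$, the $\xi^i$, the $g^j$ and the fresh Gaussian vector, together with earlier errors. So it vanishes in every empirical moment.
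\end{proof}

\subsection{Proof of Lemma~\ref{lem:approx}}

Choose $l$ so that the $l$-th iterate of $T$ at $0$ exceeds $1-\delta^2$. Then choose $\varepsilon<\delta$ so small that $x_l>1-\delta^2$ and $|m_\varepsilon-m|+|\sigma_\varepsilon-\sigma|<\delta$. Set
\[
e=e^l,\qquad \omega=my+\sigma g^l,\qquad \hat f=y\circ F(t,y\circ\omega),\qquad \hat h=\omega+\chi\hat f .
\]
By the definition of the proximal map, $\hat f=\cF(\hat h)$ exactly. Gaussian laws are determined by their moments. So Lemma~\ref{lem:se} extends to averages of continuous functions of polynomial growth. This proves (i), and shows that w.h.p.
\begin{equation}\label{eq:close}
\|\hat f+a\omega-e\|_n\le\delta,\qquad \|\psi_\varepsilon(K)e-\omega\|_n\le C\delta .
\end{equation}

Replacing $(y,u,g^0)$ by $(-y,-u,-g^0)$ leaves $S$ and $\Sigma$ unchanged and changes the sign of $e$. The limits in Lemma~\ref{lem:moment} depend on $(y,t)$ only through their limiting empirical law, which is invariant under this change. Hence $\ip\one{Me}\to0$. By \eqref{eq:close}, $\hat f$ is within $C\delta$ of $e-a\psi_\varepsilon(K)e$. This proves (ii).

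For (iii), the hypotheses and \eqref{eq:close} give $\|\psi(\tilde K)(\hat f+a\omega)-\omega\|_n\le C\delta$ w.h.p. The identities $(\eta_0+ak)\psi(k)=k-\chi$ and $\eta_0+a\chi=1$ give
\[
\tilde K\hat f-\hat h=(\eta_0I+a\tilde K)\big(\psi(\tilde K)(\hat f+a\omega)-\omega\big),
\]
and (iii) follows. \qed

\section{Unbounded Graph Operators}\label{app:graph}

\subsection{The trimmed graph: proof of Lemma~\ref{lem:trim}}

\paragraph{Centered operator.} Let $v$ be a program and $M\in\{S,S^\top,\Sigma\}$. We first show that
\begin{equation}\label{eq:replace}
\|(M-\Pi_1M\Pi_1)v\|_n\to0 .
\end{equation}
Write $M-\Pi_1M\Pi_1=(I-\Pi_1)M+\Pi_1M(I-\Pi_1)$. Programs have bounded fourth empirical moments. So \eqref{eq:tail} and Cauchy--Schwarz give $\sqrt D\,\|(I-\Pi_1)v'\|_n\to0$ for every program $v'$. This handles the first term. It also handles the second term for $\Sigma$, and for the centering part of $S$, which has norm $\sqrt D$. For the adjacency part,
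\[
\frac1D\|\Pi_1A(I-\Pi_1)v\|_n^2\le\frac{D_1}{Dn}\sum_{i\in H_1}\deg(i)\,v_i^2\to0,
\]
again by \eqref{eq:tail} and Cauchy--Schwarz. The transpose is treated in the same way.

On $\cG$ the operators $S_1$ and $\Sigma_1$ have bounded norm. So \eqref{eq:replace} extends by induction to all words, and $K_1$ satisfies the hypotheses of Lemma~\ref{lem:approx}(iii). Lemma~\ref{lem:stab} and \eqref{eq:apriori} give both claims.

\paragraph{Raw operator.} We work on $\cG$. We have $S_1^{\raw}=S_1+\kappa_0E$, where $E$ is the orthogonal projection onto $\Pi_1\one$ and $\kappa_0\sim\sqrt D$. Thus $S_1^{\raw}/\kappa_0$ is an $O(D^{-1/2})$ perturbation of $E$. Its Riesz projection $E'$ for the circle of radius $1/2$ around $1$ has rank one, and $\|E'-E\|=O(D^{-1/2})$. Put $S'=(I-E')S_1^{\raw}(I-E')$. Both $(I-E')E$ and $E(I-E')$ are $O(D^{-1/2})$, so
\[
S'=(I-E)S_1(I-E)+O(D^{-1/2})
\]
in operator norm. Moreover, $p(S_1^{\raw})-p(S')$ is a scalar multiple of $E'$. The level-one design matrix therefore acts as
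\[
w\mapsto\Phi'w+\kappa\ip{z}{w}\,\phi,\qquad \Phi'=p(S')X_1/\sqrt n,\qquad z=X_1^\top\phi'/\sqrt n .
\]
Here $\kappa$ is a scalar that may be very large, and $\|\Phi'\|\le C$. By (G2), the vectors $\phi$ and $\phi'$ can be taken within $O(D^{-1/2})$ of $\one$ in $\|\cdot\|_n$. In particular $\|z\|_n^2\to1/\alpha$.

By Lemma~\ref{lem:approx}(ii) and \eqref{eq:replace}, the operators $S',S'^\top,\Sigma_1$ agree asymptotically with $S,S^\top,\Sigma$ on every vector $Me$. So Lemma~\ref{lem:approx}(iii) applies to $\Phi'\Phi'^\top$. With $\hat f=\cF(\hat h)$ and $\hat w=\Phi'^\top\hat f$, parts (ii) and (iii) give w.h.p.
\begin{equation}\label{eq:three}
\|\Phi'\hat w-\hat h\|_n=O(\delta),\qquad \ip\phi{\hat f}=O(\delta),\qquad \ip z{\hat w}=\ip{\phi'}{\Sigma_1p(S')^\top\hat f}=O(\delta).
\end{equation}

Write $w$, $h$ and $f=\cF(h)$ for the level-one solution. Then
\[
h=\Phi'w+\beta\phi,\qquad w=\Phi'^\top f+\beta'z,\qquad \beta=\kappa\ip zw,\qquad \beta'=\kappa\ip\phi f .
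\]
By \eqref{eq:apriori}, $|\beta'|\le C$ w.h.p. Also $|\beta|\le C$ on $\cG$. Indeed, at least $\rho n/4$ training nodes have $y_i\beta\le0$, $\phi_i\ge1/2$ and $|(\Phi'w)_i|\le C$. Their margins are at most $C-|\beta|/2$. Since $\ell(x)\to\infty$ as $x\to-\infty$, the first bound in \eqref{eq:apriori} bounds $\beta$. In particular $\|h\|_n\le C$ on $\cG$.

The two terms in which $\kappa$ multiplies the true solution cancel, because $\beta'\ip zw=\beta\ip\phi f$. With \eqref{eq:three} this gives
\[
\ip{f-\hat f}{h-\hat h}=\|w-\hat w\|_n^2-\beta'\ip z{w-\hat w}+\beta\ip\phi{f-\hat f}+O(\delta)=\|w-\hat w\|_n^2+O(\delta).
\]
By \eqref{eq:coco}, both $\|w-\hat w\|_n$ and $\|f-\hat f\|_n$ are $O(\sqrt\delta)$. Hence $\|h-\hat h-\beta\one\|_n=O(\sqrt\delta)$, and so $\|\cF(\hat h+\beta\one)-\cF(\hat h)\|_n=O(\sqrt\delta)$. At least $\rho n/2$ training nodes have $|\hat h_i|\le C$, and $\ell''$ is bounded below on compact sets. Thus $|\beta|=O(\sqrt\delta)$. \qed

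\subsection{Restoring high-degree nodes: proof of Lemma~\ref{lem:hubs}}

The argument applies to both $S$ and $S^{\raw}$. Let $f^{(j)}=\cF(h^{(j)})$. Whenever $\|X_j\|^2\le Cn$, every level-$j$ operator has norm at most $CD_j$, for every graph. By Lemma~\ref{lem:stab}, on $\cG$,
\[
\|h^{(j+1)}-h^{(j)}\|_n\le D_j^C\,\|(K_{j+1}-K_j)f^{(j)}\|_n .
\]
Telescope each monomial of the kernel, placing level $j+1$ on the left and level $j$ on the right. It then suffices to bound vectors $(M_{j+1}-M_j)x$. Here $M$ is the convolution operator, its transpose or $\Sigma$, $M_j=\Pi_jM\Pi_j$, and $x$ is a product of level-$j$ operators applied to $f^{(j)}$.

The vector $x$ depends only on $H_j$, the graph induced on the complement of $H_j$, and $X_j$. By \eqref{eq:apriori}, $\|x\|_n\le D_j^C$ whenever $\|X_j\|^2\le Cn$. We claim that
\begin{equation}\label{eq:claim}
\E\big[1_\cG\|(M_{j+1}-M_j)x\|_n^2\big]\le D_j^Ce^{-D_j}.
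\end{equation}

The coordinates of $x$ in $H_j$ vanish unless $x=f^{(j)}$. In that case they are bounded, because on $H_j$ the equation \eqref{eq:kkt} decouples into scalar equations that depend only on $(y_i,t_i)$. By \eqref{eq:tail}, the contribution of $(I-\Pi_j)x$ satisfies \eqref{eq:claim}. The rest equals $(\Pi_{j+1}-\Pi_j)M\Pi_jx$, which is supported on $H_j\setminus H_{j+1}$.

If $M=\Sigma$, condition on $A$, $u$ and $X_j$. The rows of $Z$ indexed by $H_j$ remain independent with identity covariance. So when $\|X_j\|^2\le Cn$ and $\|u\|_n\le C$, each coordinate of $\Sigma\Pi_jx$ in $H_j$ has conditional second moment at most $C\|x\|_n^2$. Next, the centering part of $S$ contributes at most $\sqrt D\|x\|_n$ to each coordinate. In both cases \eqref{eq:claim} follows from \eqref{eq:tail}.

For the adjacency part, Cauchy--Schwarz gives
\[
\|(\Pi_{j+1}-\Pi_j)A\Pi_jx\|_n^2\le\frac{D_{j+1}}{n}\,U,\qquad U=\sum_{v\in H_j}\sum_{i\notin H_j}A_{vi}\,x_i^2 .
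\]
We bound $U$ by switching. Fix features that satisfy (G1). Consider a graph $A$ that satisfies (G2), and an edge $(v,i)$ with $v\in H_j$ and $i\notin H_j$. There are at least $n/4$ nodes $i'$ with $y_{i'}=y_i$, $\deg(i')<D_j$ and $A_{vi'}=0$. Replace the edge $(v,i)$ by $(v,i')$, and call the result $A'$.

The graphs $A$ and $A'$ have the same probability, the same set $H_j$, and the same induced graph outside $H_j$. So they give the same vector $x$. The map $(A,v,i,i')\mapsto(A',v,i',i)$ is injective. Summing over its domain, we obtain
\[
\frac n4\,\E_A[1_\cG U]\le\E_A\Big[\sum_{v\in H_j}\deg(v)\sum_{i=1}^nx_i^2\Big]\le n^2D_j^Ce^{-D_j}.
\]
The transpose is treated in the same way, with edges $(i,v)$. This proves \eqref{eq:claim}.

We conclude that $\E[1_\cG\|h^{(j+1)}-h^{(j)}\|_n^2]\le D_j^Ce^{-D_j}$. Once $D_j>2n$ we have $h^{(j)}=h$. Summing over $j$ with Minkowski's inequality proves the lemma. \qed

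\section{Spectral Measures and the Optimal Network}\label{app:opt}

\subsection{Limiting operators}\label{app:fock}

Let $\cH$ and $\cH'$ be the Hilbert spaces generated freely from unit vectors $y,g^0\in\cH$ and $\bar u\in\cH'$ by isometries $G:\cH\to\cH$, $J:\cH'\to\cH$ and $N:\cH\to\cH'$. Thus we have orthogonal decompositions
\[
\cH=\R y\oplus\R g^0\oplus G\cH\oplus J\cH',\qquad \cH'=\R\bar u\oplus N\cH .
\]
In the undirected model, all limiting inner products among products of $W,\hat Z,\hat Z^\top$ applied to $y,g^0,\sqrt\alpha\,u$ are reproduced by
\[
W=G+G^*,\qquad \hat Z=J+\alpha^{-1/2}N^*,\qquad \sqrt\alpha\,u=\bar u .
\]
To see this, apply the proof of Lemma~\ref{lem:moment} to a path. The surviving patterns are the noncrossing pairings of $W$ with $W$ and of $\hat Z$ with $\hat Z^\top$. A pair has weight $1/\alpha$ if it encloses a feature index, and weight $1$ otherwise. Expanding the operators gives the same sum, since $G^*G$, $J^*J$ and $N^*N$ are identities, $G^*J=0$, and the adjoints annihil the generating vectors.

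Now add the rank-one terms. Define
\[
\tilde G=G+\lambda\ip y\cdot y,\qquad \tilde J=J+\sqrt{\mu/\alpha}\,\ip{\bar u}\cdot y,\qquad \tilde N=N+\sqrt\mu\,\ip y\cdot\bar u .
\]
Then the limits of $S$, $\hat X=X/\sqrt n$ and $\Sigma$ are
\begin{equation}\label{eq:fock}
S=\tilde G+G^*,\qquad \hat X=\tilde J+\alpha^{-1/2}N^*,\qquad \hat X^*=J^*+\alpha^{-1/2}\tilde N,\qquad \Sigma=\hat X\hat X^* .
\end{equation}
The kernel $K$ becomes a bounded positive operator on $\cH$. Its spectral measures at $g^0$ and $y$ are $\nu_0$ and $\nu_1$. Also $\ip{y}{Mg^0}=0$ for every word $M$, by the symmetry $g^0\mapsto-g^0$.

In the directed model $W$ pairs only with $W^\top$. So we use $W=G_1+G_2^*$, with two isometries in place of $G$.

\subsection{Proof of Proposition~\ref{prop:explicit}}

Work in the Gaussian model and put $P=p(S)$. Rotating the feature space gives $\Sigma=(Z'Z'^\top+bb^\top)/n$. Here $Z'$ is an $n\times(d-1)$ standard Gaussian matrix, and $b=(\sqrt{\mu/\alpha}+o(1))y+z'$ for an independent $z'\sim\mathcal N(0,I_n)$. Let $R'=(I+\theta PZ'Z'^\top P^\top/n)^{-1}$.

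We use the standard deterministic equivalent for sample covariance resolvents \cite{rm}. If $P$ and $\Theta$ are independent of $Z'$, with $P$ bounded in operator norm and $\Theta$ in trace norm, then $\operatorname{tr}\Theta(R'-\bar R)\to0$. Here $\bar R=(I+VPP^\top)^{-1}$, and $V>0$ is the unique solution of $V=\theta(1/\alpha-1+\frac1n\operatorname{tr}\bar R)$.

Thus $\eta_0=\lim\frac1n\operatorname{tr}\bar R$. Let $I_0,I_1,I_2$ be the limits of $\ip y{\bar Ry}$, $\ip y{\bar RPy}$ and $\ip{Py}{\bar RPy}$. The Sherman--Morrison formula gives
\[
\eta_1=I_0-\frac{\theta(\mu/\alpha)I_1^2}{1+\theta(1-\eta_0)/V+\theta(\mu/\alpha)I_2}=I_0-\frac{\mu VI_1^2}{1+\mu VI_2}.
\]
In the undirected case, \eqref{eq:fock} shows that $S$ acts on $y,Gy,G^2y,\dots$ as the Jacobi matrix with diagonal $(\lambda,0,0,\dots)$ and unit off-diagonal entries. Its spectral measure at $y$ is $\pi_\lambda$. Likewise its spectral measure at $g^0$ is $\pi_0$. This gives the stated integrals.

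If $p(x)$ is a multiple of $x$, then $\eta_0,I_0,I_1,I_2$ are determined by the limiting moments of products in which $W$ and $W^\top$ alternate. Every noncrossing pairing of such a product pairs $W$ with $W^\top$. So these moments are the same in the directed and undirected models. \qed

\subsection{Theorem~\ref{thm:opt}: no network does better}

Fix a network and a loss, and put $\gamma=m^2/\sigma^2$. We show that $\gamma\le\gamma_*$. By \eqref{eq:se} we may assume that $\bar e\ne0$. Put $s=\bar e^2/\E\xi^2$.

\paragraph{The constraint from the loss.} Let $Y=F+a\Omega=\bar e+\xi$. On $\{\tau=0\}$ we have $Y=am+a\sigma g$. Since $\E[gY]=0$, it follows that $\E[gY\mid\tau=1]=-(1-\rho)a\sigma/\rho$. Writing $\bar Y=\E[Y\mid\tau=1]$, we obtain
\[
\E Y^2\ge\rho\bar Y^2+(1-\rho)a^2\sigma^2(\gamma+1/\rho),\qquad \bar e=\rho\bar Y+(1-\rho)am .
\]
By Cauchy--Schwarz, $\bar e^2/\E Y^2\le\rho+(1-\rho)\gamma/(\gamma+1/\rho)=\rho(1+\gamma)/(1+\rho\gamma)$. Equivalently,
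\begin{equation}\label{eq:s}
s\le\frac{\rho(1+\gamma)}{1-\rho}.
\end{equation}

\paragraph{The constraint from the architecture.} Let $e_s=y+g^0/\sqrt s\in\cH$. Let $\mathcal V\subset\cH$ and $\mathcal U\subset\cH'$ be the closed spans of all vectors obtained from $e_s$ by applying $\tilde G,\tilde J,\tilde N$. The products $G^*\tilde G$, $J^*\tilde J$ and $N^*\tilde N$ are identities, while $G^*\tilde J$, $J^*\tilde G$, $G^*e_s$ and $J^*e_s$ vanish. So by \eqref{eq:fock}, $\mathcal V$ is invariant under $S$ and $\Sigma$.

Let $\bar x$ be the squared norm of the projection of $y$ on $\mathcal V$, and $\bar x'$ that of $\bar u$ on $\mathcal U$. The space $\tilde N\mathcal V$ is dense in $\mathcal U$, so $\bar x'\le\mu\bar x/(1+\mu\bar x)$. The vectors $\beta e_s+\tilde Gv_1+\tilde Jv_2$, with $v_1\in\mathcal V$ and $v_2\in\mathcal U$, are dense in $\mathcal V$. Such a vector has $y$-component $\beta+\lambda\ip y{v_1}+\sqrt{\mu/\alpha}\ip{\bar u}{v_2}$. Its part orthogonal to $y$ has squared norm $\beta^2/s+\|v_1\|^2+\|v_2\|^2$. By Cauchy--Schwarz, $\bar x<1$ and
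\[
\frac{\bar x}{1-\bar x}\le s+\lambda^2\bar x+\frac\mu\alpha\bar x'\le s+\Gamma(\bar x).
\]
The function $x/(1-x)-s-\Gamma(x)$ is convex and negative at $0$. Hence
\begin{equation}\label{eq:interval}
\frac{x}{1-x}\le s+\Gamma(x)\qquad\text{for all }x\in[0,\bar x].
\end{equation}

\paragraph{Combining the two.} The vector $\bar e\,\psi(K)e_s$ lies in $\mathcal V$. By \eqref{eq:se}, it has $y$-component $m$, and its remaining part has norm $\sigma$ and is orthogonal to $g^0$. The best linear combination of this vector and $e_s$ shows that $\bar x\ge x$, where $x/(1-x)=\gamma+s$. So \eqref{eq:interval} gives $\gamma\le\Gamma(x)$. By \eqref{eq:s}, $1-x=1/(1+\gamma+s)\ge(1-\rho)/(1+\gamma)$. Therefore
\[
\gamma\le\Gamma\Big(\rho+(1-\rho)\frac{\gamma}{1+\gamma}\Big).
\]
By concavity, $\gamma\le\gamma_*$.

In the directed model, $S=\tilde G_1+G_2^*$ and $S^\top=\tilde G_2+G_1^*$, where $\tilde G_i=G_i+\lambda\ip y\cdot y$. The same proof applies with two terms $\lambda^2\bar x$.

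\subsection{Theorem~\ref{thm:opt}: the bound is approached}

\paragraph{The operator $\Lambda$ is positive on $\cH$.} Let $v\ne\pm y$ be a unit vector and put $\beta=1-\ip yv^2$. Then $\|G^*v\|^2+\|J^*v\|^2\le\beta$. By \eqref{eq:fock},
\[
\lambda\ip v{Sv}=\lambda^2(1-\beta)+2\lambda\ip v{G^*v}\le\lambda^2+\|G^*v\|^2/\beta .
\]
By \eqref{eq:fock} and Cauchy--Schwarz,
\[
\mu\|\hat X^*v\|^2\le\Big(\sqrt\mu\,\|J^*v\|+\sqrt{\mu/\alpha}\,\sqrt{1+\mu(1-\beta)}\Big)^2\le(1+\mu)\big(\|J^*v\|^2/\beta+\mu/\alpha\big).
\]
Together these give $\ip v{\Lambda v}\ge0$.

\paragraph{The resolvent of $\Lambda$.} Put $x=(\rho+\gamma_*)/(1+\gamma_*)$, $s=\rho/(1-x)$ and $x'=\mu x/(1+\mu x)$. Then $\Gamma(x)=\gamma_*$ and $x/(1-x)=s+\Gamma(x)$. Consider the equations
\[
v=xy+(1-x)\big(\sqrt s\,g^0+\lambda Gv+\sqrt{\mu/\alpha}\,Jb\big),\qquad b=x'\bar u+\frac{\sqrt\mu}{1+\mu x}Nv .
\]
After substituting $b$, the linear part of the right side has squared norm $(1-x)^2\Gamma'(x)\le(1-x)^2\Gamma(x)/x<1$. So there is a unique solution $v$. Taking squared norms gives a linear equation for $\|v\|^2$, whose solution is $x$. Thus
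\begin{equation}\label{eq:v}
\ip yv=\|v\|^2=x,\qquad \ip{g^0}v=(1-x)\sqrt s .
\end{equation}
The two equations can be rewritten as
\[
\frac{v}{1-x}=se_s+\lambda\tilde Gv+\sqrt{\mu/\alpha}\,\tilde Jb,\qquad b=\frac{\sqrt\mu}{1+\mu x}\tilde Nv .
\]
They give $G^*v=\lambda(1-x)v$, $J^*v=(1-x)\sqrt{\mu/\alpha}\,b$ and $N^*b=\sqrt\mu\,v/(1+\mu x)$. By \eqref{eq:fock}, $\frac\mu{1+\mu}\hat X^*v=\sqrt{\mu/\alpha}\,b$. Hence
\[
\lambda Sv+\frac\mu{1+\mu}\Sigma v=\Big(\frac1{1-x}+\lambda^2(1-x)+\frac{\mu}{\alpha(1+\mu x)}\Big)v-se_s=\Big(1+s+\lambda^2+\frac\mu\alpha\Big)v-se_s .
\]
Therefore $v=(I-R_*)e_s$, where $R_*=\Lambda(\Lambda+s)^{-1}$.

Write $\eta_0^*=\ip{g^0}{R_*g^0}$ and $\eta_1^*=\ip y{R_*y}$. Then \eqref{eq:v} becomes
\begin{equation}\label{eq:star}
\eta_0^*=1-\rho,\qquad \eta_1^*=1-x,\qquad \rho\|R_*y\|^2=\eta_1^*\big(\eta_0^*-\|R_*g^0\|^2\big).
\end{equation}
The last bracket is positive, because $R_*\succeq0$, $\|R_*\|<1$ and $\eta_0^*>0$.

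\paragraph{The test error.} Evaluate the formulas of Corollary~\ref{cor:square} for the kernel $K_\varepsilon=(\varepsilon(\Lambda+\varepsilon))^{-1}$ on $\cH$. With $\theta=\varepsilon s'$ we have $R(K_\varepsilon)=(\Lambda+\varepsilon)(\Lambda+\varepsilon+s')^{-1}$. As $\varepsilon\to0$, the equation $(1-\theta)\eta_0=1-\rho$ tends to
\[
\ip{g^0}{\Lambda(\Lambda+s')^{-1}g^0}=1-\rho .
\]
The left side is strictly decreasing in $s'$, and by \eqref{eq:star} the root is $s'=s$. So $R(K_\varepsilon)\to R_*$ in norm. Substituting \eqref{eq:star} into Corollary~\ref{cor:square} shows that both $\cR_{\rm test}$ and $1-m$ tend to $\eta_1^*/\eta_0^*=1/(1+\gamma_*)$. Hence $m/\sigma\to\sqrt{\gamma_*}$.

For fixed $\varepsilon$, these formulas are continuous under norm approximation of the kernel. So we may replace $K_\varepsilon$ by $q_\varepsilon(\Lambda)^2$, where the polynomial $q_\varepsilon$ approximates $(\varepsilon(\cdot+\varepsilon))^{-1/2}$ on the spectrum of $\Lambda$. Since $(\lambda,\mu)\ne(0,0)$, the vector $g^0$ is not an eigenvector of $\Lambda$, so Assumption~\ref{ass}(3) holds. Theorem~\ref{thm:main} therefore applies to $\Phi=q_\varepsilon(\Lambda)$, and its limiting test error tends to $\Q(\sqrt{\gamma_*})$ as $\varepsilon\to0$.

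In the directed Gaussian model, $(S+S^\top)/\sqrt2$ has the law of the undirected operator with parameter $\sqrt2\lambda$. This gives the directed statement and completes the proof of Theorem~\ref{thm:opt}. \qed

\end{document}
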